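# What You Saw Is Almost Enough: Kernelizing Asymmetric Transforms for Every Spectral Regularizer

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformation between two feature spaces can be learned with kernels when its training problem reduces to one whose size does not grow with the feature dimensions. Kulis, Saenko and Darrell gave such a reduction for losses on the similarities $x^\top Wy$ and for convex, separable spectral regularizers minimized at zero. Like other representer theorems, their result rests on monotonicity of the regularizer. We show that exact kernelization holds for every function of the singular values, with no monotonicity, convexity, separability or continuity. The loss may be any function of the similarities obtained by applying $W$ and $W^\top$ up to $k$ times, which includes distance and cycle-consistency losses. With $\nu$ points per domain and equal feature dimensions, a matrix of size $(k+1)\nu\times(k+1)\nu$ suffices. We determine the exact optimal size for all sample sizes and all sufficiently large feature dimensions, equal or not, and the optimal rank in infinite dimensions.

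## 1. Introduction

A map between two visual domains is often expected to do more than have small norm. One may want it to be nearly an isometry, to be well conditioned, or to preserve a subspace of given dimension and discard the rest. These requirements concern only the singular values of the map, but each can penalize a singular value for being too small. One may also want a point that is sent to the other domain and back to return near its starting position. That requirement involves composing the map with its transpose.

Kulis, Saenko and Darrell [12] showed that an asymmetric transformation $W$ can be learned from $n_A$ source points and $n_B$ target points by optimizing an $n_A\times n_B$ matrix. Their theorem covers neither kind of requirement. They remark that one of its hypotheses, that the regularizer is minimized at zero, can sometimes be dropped, but do not develop the point. There is a real obstacle: without monotonicity, the optimal transformation need not be supported on the span of the training data.

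In this paper, we remove the obstacle by adjoining directions orthogonal to the data. Any such directions will do, so they can be supplied by arbitrary unlabeled points. We show that every transformation can be rearranged into a small *core*, which acts on the data and the extra directions, and a *tail*, which does not interact with the data. The rearrangement changes neither the singular values nor any quantity used by the loss. A dimension count gives a core whose side is quadratic in the sample size. We show that the true size is linear, and determine it exactly.

Section 2 reviews earlier work. Section 3 states the kernelization theorem and explains how to use it. Section 4 shows that the size cannot be reduced and that the class of regularizers cannot be enlarged.

## 2. Related Work

The model of [12] extends the symmetric transformations of Saenko et al. [16]. Its theorem belongs to a family of two-sided representer theorems. Abernethy et al. [1] treat compact operators and penalties $\sum_j r_j(\sigma_j)$ with each $r_j$ nondecreasing, without convexity. Argyriou et al. [4] study spectral penalties through orthogonally invariant norms. For positive semidefinite transformations of a single space, Jain et al. [10] allow a convex spectral penalty with a nonzero minimizer by adding a multiple of the identity. Our tail plays the role of that term.

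A second line of work proves converses: in vector and matrix settings, solutions in the span of the data require the regularizer to be monotone under the relevant projections [3, 5, 19, 2]. Our theorem escapes these converses because its solutions leave the span. Warmuth et al. [18] characterize kernelizable algorithms by orthogonal invariance, and we use the same principle. Our question is how large the resulting optimization problem must be.

The closest mathematical results concern compressions and moments. Fan and Pall [7] and Thompson [17] describe the compressions of a matrix with given eigenvalues or singular values. In finite dimensions, the case $k=1$ of our size formula can be deduced from [17]. For higher moments, Carathéodory arguments give finite dilations and quadrature rules of size quadratic in the block size [14, 9, 13]. Linear sizes are known for Egerváry's unitary dilation (see [9]), for block Gaussian quadrature [8, 20], and for free spectrahedra [6]. These constructions may introduce new eigenvalues, which an arbitrary spectral regularizer can forbid. We need linear size using only the given singular values, each at most as often as it occurs. To our knowledge, this is new for $k\ge2$.

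Our proof borrows the classical idea of obtaining a sparse representation by optimizing one further moment [11]; see also [15]. We apply it on a nonconvex set, which preserves multiplicities, and count the roots of a determinant.

## 3. Cross-Domain Transforms with Arbitrary Spectral Regularizers

Let the columns of $X$ and $Y$ be the $n_A\ge1$ source points and $n_B\ge1$ target points. They lie in real feature spaces of dimensions $d_A$ and $d_B$. Put $K_A=X^\top X$, $K_B=Y^\top Y$ and $n=n_A+n_B$. We write $\oplus$ for a block diagonal sum.

We take $K_A$ and $K_B$ to be positive definite. This loses no generality for nonzero data. Every point is a combination of a maximal independent subset, with coefficients determined by the kernel matrix, and these coefficients can be absorbed into the loss.

### 3.1. Background: Monotone Regularizers

Collecting the weighted losses into one function $c$, the problem of [12] is

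$$\min_W\ r(W)+c(X^\top WY). \tag{1}$$

Suppose that $r$ is convex and $r(W)=\sum_j r_j(\sigma_j)$, with each $r_j$ minimized at $0$. Theorem 3.2 of [12] states that if $L^*$ solves

$$\min_{L\in\mathbb R^{n_A\times n_B}}\ r(L)+c(K_A^{1/2}LK_B^{1/2}), \tag{2}$$

then $XK_A^{-1/2}L^*K_B^{-1/2}Y^\top$ solves (1).

This fails for the orthogonality penalty $r(W)=\|W^\top W-I\|_F^2$. Take one unit vector in each of two planes, and the loss $(x^\top Wy)^2$. A rotation achieves the value $0$ in (1). Problem (2) is $\min_L\,(L^2-1)^2+L^2$, which has value $3/4$ and returns a nonzero similarity.

### 3.2. Losses of Higher Degree

Define the *moments* of $W$ on the data by

$$M_j(W;X,Y)=Z^\top H^jZ,\qquad H=\begin{bmatrix}0&W\\ W^\top&0\end{bmatrix},\qquad Z=X\oplus Y.$$

Thus $M_0=K_A\oplus K_B$, the matrix $M_1$ records $X^\top WY$, and $M_2=X^\top WW^\top X\oplus Y^\top W^\top WY$. Fix $k\geq1$ and write $M=(M_1,\dots,M_k)$. We study

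$$\inf_W\ r(W)+c\big(M(W;X,Y)\big). \tag{3}$$

Here $c$ is any function with values in $\mathbb R\cup\{+\infty\}$, and we call it a loss of *degree $k$*. Problem (1) has degree 1. Losses on the distances $\|Wy-x\|$ and $\|W^\top x-y\|$ have degree 2. Losses on the cycle errors $\|W^\top Wy-y\|$ have degree 4.

The regularizer also takes values in $\mathbb R\cup\{+\infty\}$. We assume only that it is bounded below and *spectral*, meaning that it depends only on the nonzero singular values of $W$, counted with multiplicity.

#### 3.2.1 Kernelization Analysis

We first specify the size $p\times q$ of the reduced problem. Put

$$m=\lfloor k/2\rfloor,\qquad h=\begin{cases}0,&k\text{ odd},\\ \min(n_A,n_B),&k\text{ even}.\end{cases}$$

We treat two settings.

**(F) Finite dimensions.** Exchanging the domains if necessary, let $d_A\ge d_B$. Put

$$e=\min(d_A-d_B,\ n_A),\qquad q=(m+1)n-\min(e+h,\ n_A),\qquad p=q+e. \tag{4}$$

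We assume $d_B\ge q$. Otherwise Lemma 3.1 and Theorem 3.2 hold, with the same proofs, for the smaller size $q=d_B$, $p=d_B+e$.

**(H) Hilbert spaces.** Both feature spaces are infinite-dimensional Hilbert spaces, and $W$ ranges over compact operators. Put

$$\rho=mn+\min(n_A,n_B)-h,\qquad p=\rho+n_A,\qquad q=\rho+n_B. \tag{5}$$

In either setting, fix any $\hat X\in\mathbb R^{p\times n_A}$ and $\hat Y\in\mathbb R^{q\times n_B}$ with $\hat X^\top\hat X=K_A$ and $\hat Y^\top\hat Y=K_B$. For example, append zero rows to $K_A^{1/2}$ and $K_B^{1/2}$. The main step is the following lemma (proof in Appendix A).

**Lemma 3.1.** *For every $W$ there is an $L\in\mathbb R^{p\times q}$ with*

$$M(L;\hat X,\hat Y)=M(W;X,Y)$$

*and the following property. In setting (F), the $q$ singular values of $L$ form a sub-multiset of the $d_B$ singular values of $W$. In setting (H), $\operatorname{rank}L\le\rho$, and the nonzero singular values of $L$ form a sub-multiset of those of $W$.*

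The singular values that $L$ does not use can be placed where the data do not see them. Write the feature spaces as $\mathbb R^p\oplus\mathcal H_A'$ and $\mathbb R^q\oplus\mathcal H_B'$ by means of any surjective linear isometries $U,V$ with

$$U\begin{bmatrix}\hat X\\0\end{bmatrix}=X,\qquad V\begin{bmatrix}\hat Y\\0\end{bmatrix}=Y.$$

These exist because the Gram matrices agree. Define

$$\hat r(L)=\inf_T\ r(L\oplus T),$$

where $T:\mathcal H_B'\to\mathcal H_A'$ ranges over matrices in (F) and compact operators in (H). The function $\hat r$ is spectral. It depends on neither the loss nor the locations of the data points. We can now state the main result (proof in Appendix A).

**Theorem 3.2.** *For every spectral regularizer $r$ that is bounded below and every loss $c$ of degree $k$, problem (3) has the same optimal value as*

$$\inf_{L\in\mathbb R^{p\times q}}\ \hat r(L)+c\big(M(L;\hat X,\hat Y)\big). \tag{6}$$

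*If $L^*$ solves (6) and $T^*$ attains $\hat r(L^*)$, then*

$$W^*=U(L^*\oplus T^*)V^\top$$

*solves (3). Conversely, for every solution of (3) with finite value, there is a solution obtained in this way with the same singular values and the same moments. In setting (H), all of this remains true if (6) is restricted to $\operatorname{rank}L\le\rho$.*

Problem (6) involves the data only through $K_A$ and $K_B$, and $p,q=O(kn)$. For separable penalties the regularizer is unchanged up to a constant. Indeed, if $r(W)=\sum_j\varphi(\sigma_j)$ for any $\varphi$ bounded below, then in (F)

$$\hat r(L)=\sum_{j=1}^q\varphi(\sigma_j(L))+(d_B-q)\inf\varphi .$$

The diagonal of $T^*$ can be filled with any minimizer of $\varphi$, if one exists. In particular, the minimizer need not be zero.

#### 3.2.2 Test Points, Special Cases, and Optimization

**Test points.** Suppose first that $r=\sum_j\varphi(\sigma_j)$ with $\varphi\ge\varphi(0)=0$, and that $\varphi$ is otherwise arbitrary. In both settings $\hat r=r$, and we may take $T^*=0$. Extend $X$ and $Y$ by arbitrary unlabeled points to linearly independent lists $\tilde X$ and $\tilde Y$ of lengths $p$ and $q$, with kernel matrices $\tilde K_A$ and $\tilde K_B$. Let $\hat X$ and $\hat Y$ be the first $n_A$ and $n_B$ columns of $\tilde K_A^{1/2}$ and $\tilde K_B^{1/2}$. Then Theorem 3.2 gives

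$$W^*=\tilde X\tilde K_A^{-1/2}L^*\tilde K_B^{-1/2}\tilde Y^\top .$$

So the formula of [12] holds in every degree, and without convexity or monotonicity, once the data have been padded.

For a general regularizer, take $T^*$ diagonal. Build $U$ and $V$ by Gram–Schmidt, starting with the training points and continuing with the test points. The vectors $U^\top x$ and $V^\top y$ then have finitely many nonzero coordinates, all computable from kernel values, and they determine $x^\top W^*y$. Different choices of $U,V$ can give different test predictions. This ambiguity belongs to (3) itself, since every choice gives an exact minimizer.

**Monotone regularizers.** Let $k=1$, let $r$ be nondecreasing in each singular value, and use the zero-padded square roots for $\hat X,\hat Y$. Replacing $L\oplus T$ by its leading $n_A\times n_B$ block, padded with zeros, preserves $M_1$ and increases no singular value. Thus (6) collapses to (2). Convex spectral functions are nondecreasing in each singular value, so this recovers the theorem of [12].

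**Optimization.** Problem (6) need not be convex. However, the size bound shows that some nonconvex instances have an exact convex formulation. For a symmetric matrix partitioned according to $n=n_A+n_B$, let $\Pi_j$ keep the diagonal blocks when $j$ is even and the off-diagonal blocks when $j$ is odd, setting the other blocks to zero.

**Corollary 3.3.** *In setting (F), suppose that $d_A=d_B$ or $d_A\ge d_B+n_A$. Let $\Sigma\subseteq[0,\infty)$ be nonempty. The moments of the matrices with all singular values in $\Sigma$ are exactly the tuples*

$$M_j=\Pi_j\Big(\sum_{s\in\Sigma}s^jP_s\Big),\qquad 1\le j\le k,$$

*where the $P_s$ are positive semidefinite, finitely many of them are nonzero, and*

$$\Pi_0\Big(\sum_sP_s\Big)+(S_A\oplus0)=K_A\oplus K_B.$$

*Here $S_A=0$ if $d_A=d_B$, and $S_A\succeq0$ is free otherwise. In particular, these moments form a convex set.*

For finite $\Sigma$ and convex $c$, learning under this spectral constraint is therefore a convex program in $|\Sigma|$ semidefinite matrices of order $n$, together with $S_A$. Isometries ($\Sigma=\{1\}$) and partial isometries ($\Sigma=\{0,1\}$) are examples.

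## 4. Lower Bounds

Say that $W$ has a *core of shape $p'\times q'$* if there are subspaces $\mathcal U\supseteq\operatorname{range}X$ and $\mathcal V\supseteq\operatorname{range}Y$, of dimensions $p'$ and $q'$, with $W\mathcal V\subseteq\mathcal U$ and $W^\top\mathcal U\subseteq\mathcal V$. This is the block decomposition of Theorem 3.2 with another size. The next theorem (proof in Appendix A) shows that our sizes are needed even for polynomial penalties and least-squares losses.

**Theorem 4.1.** *Fix $k\geq1$.*

*(i) In setting (F), with $d_B\ge q$ and $p,q$ given by (4), there is a polynomial $\varphi\geq0$ with the following property. For any data $X,Y$ and any shape with $p'<p$ or $q'<q$, there is a least-squares loss of degree $k$ such that (3), with $r=\sum_j\varphi(\sigma_j)$, has solutions, but none with a core of shape $p'\times q'$.*

*(ii) In setting (H), there is a polynomial $\varphi\ge\varphi(0)=0$ such that, for any data, some least-squares loss of degree $k$ gives a problem (3) that has solutions, all of rank at least $\rho$.*

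*(iii) Let $r:\mathbb R^{d_A\times d_B}\to\mathbb R\cup\{+\infty\}$ be any function. If, for all sample sizes and losses, the optimal value of (1) depends on the data only through $K_A$ and $K_B$, then $r$ is spectral.*

Part (iii) is an elementary instance of the invariance principle in [18]. It shows that Theorem 3.2 covers the largest possible class of regularizers bounded below. Table 1 compares the sizes.

| Result | Regularizer | Degree | Side of the reduced matrix |
|---|---|---|---|
| Kulis et al. [12] | convex, separable, minimized at 0 | 1 | $\nu$ |
| Abernethy et al. [1] | nondecreasing, separable | 1 | $\nu$ |
| Deducible from Thompson [17] | any spectral | 1 | $2\nu$ |
| Deducible by Carathéodory's theorem, as in [9, 13] | any spectral | $k$ | $(k+1)\nu^2+(m+1)\nu$ |
| **This paper** | **any spectral** | $k$ | $(k+1)\nu$, **optimal** |

Table 1. Sizes for $n_A=n_B=\nu$ and $d_A=d_B$. In infinite dimensions, the optimal core rank is $\rho=k\nu$.

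## 5. Conclusion

Exact kernelization of asymmetric transformations requires only that the regularizer be spectral. It extends to losses of every finite degree, and the reduced matrix has side linear in both the degree and the sample size. Formula (4) gives its optimal shape in finite dimensions, and (5) gives the optimal core rank in Hilbert space. These results concern the size of the problem; we claim no efficient algorithm for arbitrary nonconvex regularizers. We leave open the optimal size when several transformations between several domains are composed.

## A. Appendix: Proofs

A *configuration* consists of finitely many nodes $\sigma_i\ge0$, not necessarily distinct, vectors $z_i=(a_i;b_i)\in\mathbb R^{n_A}\oplus\mathbb R^{n_B}$, and a remainder $S=S_A\oplus S_B\succeq0$. Its moments are

$$\mu_0=\Pi_0\Big(\sum_iz_iz_i^\top\Big)+S,\qquad \mu_j=\Pi_j\Big(\sum_i\sigma_i^jz_iz_i^\top\Big)\quad(1\le j\le k). \tag{7}$$

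**From a transformation to a configuration.** Let $W=\sum_i\sigma_iu_iv_i^\top$, with $(u_i)$ and $(v_i)$ orthonormal. Put

$$a_i=X^\top u_i,\qquad b_i=Y^\top v_i,$$

$$S_A=X^\top\Big(I-\sum_iu_iu_i^\top\Big)X,\qquad S_B=Y^\top\Big(I-\sum_iv_iv_i^\top\Big)Y.$$

Computing the powers of $H$ gives $M_j(W;X,Y)=\mu_j$ for $0\le j\le k$. In setting (F) we include all $d_B$ singular values, so $S_B=0$ and $\operatorname{rank}S_A\le e$.

**Realizing a configuration.** Suppose that a configuration has $d$ nodes and satisfies

$$\mu_0=K_A\oplus K_B,\qquad d+\operatorname{rank}S_A\le p,\qquad d+\operatorname{rank}S_B\le q.$$

Factor $S_A=\Gamma_A^\top\Gamma_A$, where $\Gamma_A$ has $p-d$ rows. Let $X_0$ consist of the rows $a_i^\top$ followed by $\Gamma_A$, and define $Y_0$, with $q$ rows, likewise. Let $L_0=\operatorname{diag}(\sigma_i)\oplus0\in\mathbb R^{p\times q}$. The preceding paragraph gives $M_j(L_0;X_0,Y_0)=\mu_j$.

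In particular, $X_0^\top X_0=K_A$ and $Y_0^\top Y_0=K_B$. Hence $X_0=O_A\hat X$ and $Y_0=O_B\hat Y$ for orthogonal matrices $O_A,O_B$. The matrix $L=O_A^\top L_0O_B$ has the singular values of $L_0$ and satisfies $M_j(L;\hat X,\hat Y)=\mu_j$.

It remains to show that most vectors of a configuration can be made zero.

**Lemma A.1.** *Consider a configuration.*

*(a) Let $0\le e\le n_A$, and suppose that $S_B=0$ and $\operatorname{rank}S_A\le e$. There is a configuration with the same nodes and moments, satisfying the same two conditions, in which at most $(m+1)n-\min(e+h,n_A)$ vectors are nonzero.*

*(b) With no restriction on the remainders, there is a configuration with the same nodes and moments in which at most $\rho$ vectors are nonzero.*

**Proof of Lemma A.1:** Let $(z^\circ,S^\circ)$ be the given configuration, with moments $\mu_j^\circ$. In either part, the allowed remainders form a closed set.

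*Step 1: a penalized problem.* Let $Q(s)=\sum_jQ_js^j$ be a symmetric matrix polynomial with $\Pi_jQ_j=Q_j$ for all $j$. We choose it in Steps 3 and 4. For $0<\varepsilon\le1$, pick distinct positive numbers $s_i$ with $|s_i-\sigma_i|\le\varepsilon$. Over all vectors and all allowed remainders, minimize

$$\Phi_\varepsilon(z,S)=\sum_{j=0}^k\|R_j\|_F^2+2\varepsilon\sum_iz_i^\top Q(s_i)z_i,$$

where $R_j=\mu_j-\mu_j^\circ$ and $\mu_j$ is computed at the nodes $s_i$.

Put $\xi=\sum_i\|z_i\|^2+\operatorname{tr}S=\operatorname{tr}\mu_0$. There is a constant $\kappa$, independent of $\varepsilon$, such that $\Phi_\varepsilon(z^\circ,S^\circ)\le\kappa\varepsilon$ and the last term of $\Phi_\varepsilon$ is at least $-\kappa\varepsilon\xi$. On the nonempty set where $\Phi_\varepsilon\le\kappa\varepsilon$, we therefore have

$$\frac{(\xi-\operatorname{tr}\mu_0^\circ)^2}{n}\le\sum_j\|R_j\|_F^2\le\kappa\varepsilon(1+\xi).$$

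Thus minimizers exist, they are bounded uniformly in $\varepsilon$, and their residuals $R_j$ tend to zero as $\varepsilon\to0$. Any limit point is an allowed configuration with nodes $\sigma_i$ and moments $\mu_j^\circ$. An upper bound on the number of nonzero vectors survives the limit. So it suffices to prove the stated bounds for a minimizer at fixed $\varepsilon$.

*Step 2: nonzero vectors give roots of a determinant.* Fix a minimizer. Since $\Pi_jR_j=R_j$, the gradient of $\Phi_\varepsilon$ in $z_i$ is $4F(s_i)z_i$, where

$$F(s)=\sum_{j=0}^kR_js^j+\varepsilon Q(s).$$

Hence $F(s_i)z_i=0$ for every $i$. The diagonal blocks of $F$ are even in $s$, and the others are odd. We can therefore define matrix polynomials $E_A,E_B,G,\Psi$ by

$$F(s)=\begin{bmatrix}E_A(s^2)&sG(s^2)\\ sG(s^2)^\top&E_B(s^2)\end{bmatrix},\qquad \Psi(t)=\begin{bmatrix}E_A(t)&tG(t)\\ G(t)^\top&E_B(t)\end{bmatrix}.$$

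Put $\Delta(t)=\det\Psi(t)$. For $s\ne0$, conjugation by $sI\oplus I$ takes $F(s)$ to $\Psi(s^2)$, so $\Delta(s^2)=\det F(s)$. The numbers $s_i^2$ are distinct and positive. If $\Delta\not\equiv0$, the number of nonzero vectors is therefore at most the number of positive roots of $\Delta$.

We will also use the following fact. If $\Psi(t_0)$ has nullity $\ell$, then $(t-t_0)^\ell$ divides $\Delta$. Indeed, after a constant change of basis, $\ell$ columns of $\Psi$ vanish at $t_0$.

*Step 3: part (b).* Choose $Q=I$. Any positive semidefinite block diagonal matrix may be added to $S$, so first-order optimality gives $R_0\succeq0$. Then $F(0)=R_0+\varepsilon I\succ0$, and $\Delta\not\equiv0$.

If $k=2m$, all entries of $F$ have degree at most $2m$, so $\deg\Delta\le mn=\rho$. If $k=2m+1$, entries in the diagonal blocks have degree at most $2m$, and the others have degree at most $2m+1$. Each term of the determinant uses at most $2\min(n_A,n_B)$ entries of the second kind. Hence $\deg\Delta\le mn+\min(n_A,n_B)=\rho$. This proves (b).

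*Step 4: the degree of $\Delta$ in part (a).* Pair the first $h$ source coordinates with the first $h$ target coordinates. Give $Q(s)$ the following nonzero entries:

- $s^{2m+1}$ in the two off-diagonal positions joining each pair;
- $(-1)^ms^{2m+2}$ on the diagonal at each unpaired source coordinate;
- $(-1)^{m+1}s^{2m+2}$ on the diagonal at each unpaired target coordinate.

Assign weight $w_l=m+\frac12$ to paired coordinates and $w_l=m+1$ to unpaired ones. Put $D_s=\operatorname{diag}(s^{-w_l})$. The sum of any two weights exceeds $k$, because there are no pairs when $k$ is odd. Consequently,

$$D_sF(s)D_s\longrightarrow\varepsilon Q(1)\qquad(s\to+\infty).$$

The matrix $Q(1)$ is a signed permutation matrix. Thus $\Delta$ has leading coefficient $\pm\varepsilon^n$, independently of the $R_j$, and

$$\deg\Delta=\sum_lw_l=(m+1)n-h. \tag{8}$$

*Step 5: roots that are not positive.* We show that $\Delta$ has at least $\min(e,n_A-h)$ roots in $(-\infty,0]$, counted with multiplicity. Subtracting this number from (8) proves (a). Since $Q(0)=0$, the source block of $R_0$ is $E_A(0)$.

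Suppose first that $\operatorname{rank}S_A=e$. Write $S_A=\Gamma^\top\Gamma$, where $\Gamma$ has $e$ rows. Every variation of $\Gamma$ is allowed, so stationarity gives $\Gamma E_A(0)=0$. Then $[\Gamma\ \ 0]\,\Psi(0)=0$, and $t^e$ divides $\Delta$. This case includes $e=0$.

Suppose instead that $\operatorname{rank}S_A<e$. Any positive semidefinite rank-one matrix may now be added to $S_A$, so $E_A(0)\succeq0$. We show that there are at least $n_A-h$ roots in $(-\infty,0]$.

It is enough to treat $E_A(0)\succ0$. Indeed, replacing $E_A$ by $E_A+\delta I$ changes neither the degree nor the leading coefficient of $\Delta$. The roots therefore converge, with multiplicity, as $\delta\downarrow0$, and $(-\infty,0]$ is closed.

Consider the real symmetric matrix

$$N(\tau)=\begin{bmatrix}E_A(-\tau^2)&\tau G(-\tau^2)\\ \tau G(-\tau^2)^\top&-E_B(-\tau^2)\end{bmatrix}.$$

For $\tau>0$ it equals $(I\oplus\tau I)\,\Psi(-\tau^2)\,(I\oplus-\tau^{-1}I)$, so it has the same nullity as $\Psi(-\tau^2)$. At $\tau=0$ it has at least $n_A$ positive eigenvalues.

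As $\tau\to\infty$, the signs chosen in Step 4 make $D_\tau N(\tau)D_\tau$ converge to a direct sum. Its blocks are $\varepsilon(-1)^m\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$ for each of the $h$ pairs, and $-\varepsilon$ for each unpaired coordinate. For large $\tau$, the matrix $N(\tau)$ therefore has $h$ positive and $n-h$ negative eigenvalues.

Order its eigenvalues as continuous functions $\lambda_1(\tau)\ge\dots\ge\lambda_n(\tau)$. Each of $\lambda_{h+1},\dots,\lambda_{n_A}$ changes sign, and so vanishes at some $\tau>0$. If $\ell$ of them vanish at the same $\tau$, then $-\tau^2$ is a root of $\Delta$ of multiplicity at least $\ell$, by Step 2. This gives at least $n_A-h$ negative roots. ∎

**Proof of Lemma 3.1:** In setting (F), apply Lemma A.1(a) to the configuration of $W$. Keep exactly $q$ of its $d_B$ indices, including all those with nonzero vectors. The remainder satisfies $S_B=0$ and $\operatorname{rank}S_A\le e=p-q$. Realizing this configuration gives $L$.

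In setting (H), the singular value expansion of $W$ may be infinite, so we first pass to a finite configuration. The tuples

$$\zeta_i=\big(\sigma_i^j\,\Pi_j(z_iz_i^\top)\big)_{j=0}^k$$

are absolutely summable, because the $\sigma_i$ are bounded and $\sum_i\|z_i\|^2\le\operatorname{tr}K_A+\operatorname{tr}K_B$. They lie in a finite-dimensional space, so some initial segment $\zeta_1,\dots,\zeta_d$ spans them all.

The tails $\sum_{i>d'}\zeta_i$ lie in this span and tend to zero. For large $d'\geq d$, we can thus write

$$\sum_{i>d'}\zeta_i=\sum_{i\le d}\theta_i\zeta_i,\qquad |\theta_i|\le1.$$

Multiply $z_i$ by $\sqrt{1+\theta_i}$ for $i\le d$, and drop all indices beyond $d'$. The moments are unchanged.

Now apply Lemma A.1(b) and discard the zero vectors. At most $\rho$ nodes remain, and the remainder blocks have ranks at most $n_A$ and $n_B$. Realizing this configuration gives $L$. ∎

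**Proof of Theorem 3.2:** For any $L$ and $T$, put $W'=U(L\oplus T)V^\top$. In the coordinates given by $U$ and $V$, the subspace $\mathbb R^p\oplus\mathbb R^q$ contains the data and is invariant under the matrix $H$ built from $W'$. Therefore

$$M(W';X,Y)=M(L;\hat X,\hat Y),\qquad r(W')=r(L\oplus T). \tag{9}$$

Taking infima over $T$ and $L$ shows that the value of (3) is at most that of (6).

Conversely, given $W$, take $L$ from Lemma 3.1. Let $T$ have the singular values of $W$ not used by $L$. In (F) this is possible because $T$ has $d_B-q$ columns and $d_A-p\ge d_B-q$ rows. In (H) it is possible because both complementary spaces are infinite-dimensional. Then $W'$ has the same singular values and moments as $W$, and

$$\hat r(L)+c\big(M(L;\hat X,\hat Y)\big)\le r(L\oplus T)+c\big(M(L;\hat X,\hat Y)\big)=r(W)+c\big(M(W;X,Y)\big).$$

So the two optimal values agree, and (9) shows that $W^*$ solves (3). If $W$ is optimal with finite value, the last inequality must be an equality. Then $L$ solves (6) and $T$ attains $\hat r(L)$. In (H), this $L$ has rank at most $\rho$, which proves the final assertion. ∎

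**Proof of Corollary 3.3:** Given $W$, take its configuration and put $P_s=\sum_{i:\sigma_i=s}z_iz_i^\top$.

Conversely, split each $P_s$ into rank-one terms with node $s$. Add zero vectors with nodes in $\Sigma$ until there are at least $q$ indices. Since $e$ is $0$ or $n_A$, the stated condition on $S_A$ is exactly that it be positive semidefinite of rank at most $e$. Apply Lemma A.1(a), keep $q$ indices including all those with nonzero vectors, and realize the result. Fill the diagonal of $T$ with an element of $\Sigma$ and use (9). ∎

**Proof of Theorem 4.1:** We first construct moments that force many singular vectors to meet the data. Use the nodes $s_i=i+1$ for $0\le i\le m$, and put $t_i=s_i^2$. In a configuration on these nodes, sum the matrices $zz^\top$ at the node $s_i$ to obtain

$$P_i=\begin{bmatrix}A_i&C_i\\ C_i^\top&B_i\end{bmatrix}\succeq0.$$

The configuration has at least $\sum_i\operatorname{rank}P_i$ nonzero vectors.

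Let $J$ be the $n_A\times n_B$ matrix with ones on its main diagonal and zeros elsewhere. For $\eta>0$ and $\theta\in\{0,1\}$, let $\mu^*$ be the moments given by

$$P_0^*=\eta\begin{bmatrix}I&\theta J\\ \theta J^\top&I\end{bmatrix},\qquad P_1^*=\dots=P_m^*=I,\qquad S^*=0.$$

*Claim.* For sufficiently small $\eta$, every configuration on these nodes with moments $\mu^*$ satisfies

$$P_1,\dots,P_m\succ0,\qquad A_0=\eta I-\gamma S_A,\qquad B_0=\eta I-\gamma S_B,$$

where $\gamma\geq1$ is a constant. If $k$ is odd, then also $C_0=\eta\theta J$.

To prove this, let $\ell_i$ be the Lagrange polynomials of degree $m$ for $t_0,\dots,t_m$. Combining the moments of orders $0,2,\dots,2m$ with the coefficients of $\ell_i$ gives

$$A_i=A_i^*-\ell_i(0)S_A,\qquad B_i=B_i^*-\ell_i(0)S_B.$$

Here $\gamma=\ell_0(0)=\prod_{i\ge1}t_i/(t_i-t_0)\ge1$. Positivity of $A_0$ and $B_0$ gives $\|S_A\|,\|S_B\|\le\eta$ in operator norm. Also $A_0,B_0\preceq\eta I$, so $P_0\succeq0$ gives $\|C_0\|\le\eta$.

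The odd moments give

$$\sum_{i=0}^ms_it_i^l\,(C_i-C_i^*)=0\qquad(0\le l<m).$$

The coefficients with $i\ge1$ form an invertible scaled Vandermonde matrix. Hence $C_i=O(\eta)$ and $P_i=I+O(\eta)$ for $i\ge1$, with constants depending only on $m$. If $k$ is odd, the equation also holds for $l=m$, which forces $C_i=C_i^*$ for all $i$. This proves the claim.

Fix such an $\eta$. Multiplying $X$ and $Y$ on the right by invertible matrices changes all moments by one fixed congruence, and does not affect cores. We may therefore assume that $K_A\oplus K_B=(m+\eta)I=\mu_0^*$. Define

$$c^*(M)=\sum_{j=1}^k\|M_j-\mu_j^*\|_F^2 .$$

*(i)* Take $\theta=0$, the loss $c^*$, and $\varphi(\sigma)=\prod_{i=0}^m(\sigma^2-t_i)^2$. Split the $P_i^*$ into $(m+1)n$ rank-one terms, apply Lemma A.1(a), and realize the result on $q$ of the indices. Complete it with a tail whose singular values all equal $1$. This gives objective value zero. The solutions are thus exactly the matrices with moments $\mu^*$ and all singular values among the $s_i$.

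Suppose that a solution has a core $L$ of shape $p'\times q'$. The solution is injective, so its core and its tail are both injective. This gives $0\le p'-q'\le d_A-d_B$. The configuration of $L$ has $q'$ nodes, all among the $s_i$, and moments $\mu^*$. It has $S_B=0$, and $a=\operatorname{rank}S_A$ satisfies

$$a\le\min(p'-q',n_A)\le e.$$

By the claim, $\operatorname{rank}B_0=n_B$ and $\operatorname{rank}A_0\ge n_A-a$.

If $k$ is odd, then $C_0=0$, so $\operatorname{rank}P_0\ge n-a$. Hence

$$q'\ge(m+1)n-a\ge q,\qquad p'\ge q'+a\ge(m+1)n=p.$$

If $k$ is even, then $\operatorname{rank}P_0\ge\max(n_B,n_A-e)$, and so

$$q'\ge mn+\max(n_B,n_A-e)=q.$$

For even $k$ it remains to exclude shapes with $q'\ge q$ and $p'<p$. Keep the regularizer and use the loss $\sum_{l\le e}\|W^\top x_l\|^2$, where $x_l$ is the $l$th column of $X$. This is a function of $M_2$. The value zero is attained by an isometry whose range is orthogonal to $x_1,\dots,x_e$. The core $L$ of any solution is therefore injective and has $\dim\ker L^\top\ge e$. Thus $p'\ge q'+e\ge p$, a contradiction.

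*(ii)* Take $\theta=1$, the loss $c^*$, and $\varphi(\sigma)=\sigma^2\prod_{i=0}^m(\sigma^2-t_i)^2$. Split the $P_i^*$ into rank-one terms, apply Lemma A.1(b), discard the zero vectors, and realize the result with zero tail. This gives objective value zero.

Every solution is therefore a compact operator with moments $\mu^*$ and nonzero singular values among the $s_i$. In particular, it has finite rank. By the claim, its rank is at least $mn+\operatorname{rank}P_0$. For even $k$, this is at least $\rho$. For odd $k$, we have $\operatorname{rank}P_0\ge\operatorname{rank}C_0=\min(n_A,n_B)$, and again the rank is at least $\rho$.

*(iii)* Fix $W_0\in\mathbb R^{d_A\times d_B}$. Let $c$ be zero at $W_0$ and $+\infty$ elsewhere, and let $X$ and $Y$ be any square orthogonal matrices. Both kernel matrices are identities, and the value of (1) is $r(XW_0Y^\top)$. By hypothesis this equals $r(W_0)$. The singular value decomposition now shows that $r$ is spectral. ∎
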